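\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jx}{\langle x\rangle}

\begin{document}

\begin{center}
\textbf{On Improving a Predictive Density without Changing its Marginals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Let $X\sim N_d(\theta,\sigma_X^2I_d)$ be used to estimate the density of $Y\sim N_d(\theta,\sigma_Y^2I_d)$ under $\alpha$-divergence loss, $-1\le\alpha<1$. Plug-in densities are known to be improved by variance expansion. We ask what can be gained when all $k$-dimensional marginals must be left as they are, so that only the dependence between coordinates may change. The plug-in density centred at $X$ can be dominated in this way if and only if $d\ge k+1$. For large $d$, dependence alone recovers the whole leading-order gain of the best variance expansion, on the R\'enyi scale, if and only if $k=o(d)$. For fixed $k$ the shortfall is logarithmic in $d$, and we determine it up to a bounded term. The optimally expanded density, which is minimax, can itself be dominated with its marginals unchanged if and only if $d\ge 2k+3$. Stein's critical dimension $3$ is thus the first term of a sequence $3,5,7,\ldots$. We also give dominance conditions for general plug-in densities and restricted parameter spaces.
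}

\section{Introduction}

Let $X|\theta\sim N_d(\theta,\sigma_X^2I_d)$ and $Y|\theta\sim N_d(\theta,\sigma_Y^2I_d)$ be independent. By rescaling, we take $\sigma_Y^2=1$ and $\sigma_X^2=r$. For $-1\le\alpha<1$, set
$$\beta=\frac{1+\alpha}{2},\qquad b=\frac{1-\alpha}{2},\qquad u(t)=\frac{t^\beta-1}{\beta},\qquad \Psi(t)=t-1-u(t)\ge0,$$
with $u(t)=\log t$ when $\beta=0$. The $\alpha$-divergence loss of a predictive density $\hat q(\cdot\,;x)$ for the density $q(\cdot|\theta)$ of $Y$ is
\begin{equation}\label{loss}
L_\alpha(\theta,\hat q)=\frac1b\int_{\R^d}\Psi\left(\frac{\hat q(y;x)}{q(y|\theta)}\right)q(y|\theta)\,dy,
\end{equation}
and its expectation over $X$ is the risk $R_\alpha(\theta,\hat q)$. For $\alpha=-1$ this is Kullback-Leibler loss. Otherwise it equals $(\beta b)^{-1}(1-\int\hat q^{\,\beta}q^b)$.

Write $q_{\hat\theta,c}\sim N_d(\hat\theta(X),c^2I_d)$. For large classes of estimators $\hat\theta$, the plug-in density $q_{\hat\theta,1}$ is dominated by $q_{\hat\theta,c}$ for some $c>1$. This is due to Fourdrinier et al. (2011) for $\alpha=-1$ and to L'Moudden and Marchand (2018) for $|\alpha|<1$. The latter authors also show that mixtures over $c$ dominate. Such a mixture differs from the plug-in density in two ways: its marginals are wider, and its coordinates are dependent. One would attribute the gain to the first, since the coordinates of $Y$ are independent, as are those of $X$.

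This paper asks whether dependence alone can do the work. For $k\ge1$, let $\mathcal M_k(\hat\theta,c)$ be the class of predictive densities $\hat q$ such that, for every $x$, the marginals of $\hat q(\cdot\,;x)$ and $q_{\hat\theta,c}(\cdot\,;x)$ agree on every set of at most $k$ coordinates. For $k=1$, all coordinatewise point predictions and prediction intervals are retained, and only the copula is free. For $k\ge2$, the covariance matrix is retained too, and the predicted coordinates remain $k$-wise independent. With $c_*^2=1+br$ denoting the optimal expansion for $\hat\theta(X)=X$, the findings are as follows.
\begin{enumerate}
\item[{\bf (i)}] The density $q_{X,c}$ is dominated within $\mathcal M_k(X,c)$ exactly when $d\ge k+1$ if $c\ne c_*$, and exactly when $d\ge2k+3$ if $c=c_*$ (Theorem \ref{critical}).
\item[{\bf (ii)}] The minimax risk within $\mathcal M_k(X,c)$ is found up to $O(1)$ on the R\'enyi scale as $d\to\infty$ (Theorem \ref{price}). For instance, the plug-in density has Kullback-Leibler risk $dr/2$ and the best expansion has risk $\frac d2\log(1+r)$. With the univariate plug-in marginals imposed, the minimax risk is
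$$\frac d2\log(1+r)+r\log d-\frac r2\log\log d+O(1).$$
\item[{\bf (iii)}] A general plug-in density can be improved with its marginals unchanged when, uniformly in $\theta$, the estimator errs in more than $k$ coordinates (Theorem \ref{general}).
\end{enumerate}

The deficiency of plug-in densities goes back to Aitchison (1975). For $d\ge3$, improvements on $q_{X,c_*}$ were obtained by Komaki (2001) and George, Liang and Xu (2006) for Kullback-Leibler loss, and by Ghosh, Mergel and Datta (2008) and Maruyama and Ohnishi (2016) for $\alpha$-divergence. Brown, George and Xu (2008) give Kullback-Leibler admissibility for $d\le2$. These results concern the unconstrained problem, which corresponds to $k=0$, and their improvements alter the marginals. The closest precedent we know for {\bf (i)} is Johnstone's (1988) theorem that the unbiased estimator of $\|X-\theta\|^2$ is inadmissible exactly when $d\ge5$. The closest precedent for {\bf (ii)} concerns the largest probability that $d$ bits, $k$-wise independent with a fixed mean, all equal $1$. It is of order $d^{-\lfloor k/2\rfloor}$ (Benjamini, Gurel-Gurevich and Peled, 2012; Peled, Yadin and Yehudayoff, 2011). Our lower bound adapts the duality argument of those papers, and their exponent reappears for $c>c_*$. For plug-in marginals the relevant likelihood ratio is unbounded, which leads to other exponents and calls for a different construction.

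Section 2 opens with a risk identity for $\hat\theta(X)=X$. Subsections 2.1, 2.2 and 2.3 establish {\bf (i)}, {\bf (ii)} and {\bf (iii)}, and Subsection 2.4 gives examples. Two analytical lemmas are proved in the Appendix.

\section{Main results}

Throughout, $\phi$ is the $N_d(0,I_d)$ density, $\gamma_t$ is the $N(0,t)$ density, $\Phi$ is the $N(0,1)$ c.d.f., and $Z,Z'$ are independent $N_d(0,I_d)$ vectors. We set $n=k+1$ and $\jx=(1+\|x\|^2)^{1/2}$. The letter $S$ denotes a subset of $\{1,\ldots,d\}$, and $C$ a positive constant that may change from line to line. Let $\mathcal H_k$ be the set of functions $h\ge0$ such that $\phi h$ is a density whose marginals of dimension at most $k$ are standard normal.

We start with $\hat\theta(X)=X$. The density $q_{X,c_*}$ is best equivariant and minimax (e.g., Ghosh, Mergel and Datta, 2008). Any predictive density can be written as
\begin{equation}\label{h}
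\hat q(y;x)=q_{X,c_*}(y;x)\;h\big(x,(y-x)/c_*\big).
\end{equation}
Let $\tau=br/c_*$ and $v=r/c_*^2$. In the risk integral, substitute $y=x+c_*z$ and $x=\theta-\xi$, and complete the square as in Maruyama and Ohnishi (2016):
$$\|\xi\|^2/r+b\|c_*z-\xi\|^2+\beta\|z\|^2=\|z\|^2+\|\xi-\tau z\|^2/v.$$
With $\xi=\tau Z+\sqrt v\,Z'$, this gives
\begin{equation}\label{identity}
R_\alpha(\theta,q_{X,c_*})-R_\alpha(\theta,\hat q)=b^{-1}c_*^{-\beta d}\;\E\,u\big(h(\theta-\xi,Z)\big).
\end{equation}

We will also use two elementary facts. First,
\begin{equation}\label{quad}
u(1+a)\ge\log(1+a)\ge a-a^2\quad\hbox{for }|a|\le1/2.
\end{equation}
Second, the function $\psi(z)=1-\sqrt2\,e^{-z^2/2}$ satisfies $|\psi|\le1$ and
\begin{equation}\label{psi}
\E\,\psi(\sigma Z_1+a)=1-\sqrt{\frac{2}{1+\sigma^2}}\;e^{-a^2/(2+2\sigma^2)}.
\end{equation}
In particular, $\E\,\psi(\sigma Z_1)=0$ if and only if $\sigma^2=1$.

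\subsection{Case $\hat\theta(X)=X$: the critical dimension}

Stein's phenomenon rests on a vector field whose divergence exceeds a multiple of its squared length. Here the divergence is replaced by mixed derivatives $\partial_S=\prod_{i\in S}\partial/\partial x_i$ in $n$ distinct coordinates. The first lemma supplies the required field, and the second supplies priors for Blyth's (1951) method. In this subsection, constants may depend on $d,k,r,\alpha$.

\begin{lemma}\label{field}
Let $d>2n$ and $\omega(x)=\jx^{-2n}$. There are smooth functions $F_S$, $|S|=n$, with bounded derivatives, such that
$$\sum_{|S|=n}\partial_SF_S=\omega\quad\hbox{and}\quad|F_S(x)|\le C\jx^{-n}.$$
\end{lemma}
{\bf Proof.} See the Appendix.

\begin{lemma}\label{priors}
Let $d\le2n$, $0<\eta\le1$ and $\pi_\eta(x)=\exp\{-\eta\log^2(e+\|x\|^2)\}$. Let $\rho_\eta(x,\xi)$ be $\pi_\eta(x+\xi)$ minus its Taylor polynomial of degree $k$ in $\xi$, and let $\mathcal B_x=\{\xi:\|\xi\|\le\jx^{1/2}/2\}$. Then, with $C$ free of $\eta$:
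\begin{enumerate}
\item[{\bf (a)}] $|\rho_\eta(x,\xi)|\le C\eta\|\xi\|^n$ for all $x,\xi$;
\item[{\bf (b)}] for $\xi\in\mathcal B_x$, $\pi_\eta(x+\xi)\le C\pi_\eta(x)$ and $|\rho_\eta(x,\xi)|\le C\eta\,\pi_\eta(x+\xi)$;
\item[{\bf (c)}] for $\xi=\tau Z+\sqrt v\,Z'$,
$\displaystyle\int_{\R^d}\E\left[\frac{\rho_\eta^2(x,\xi)}{\pi_\eta(x+\xi)}\,;\,\xi\in\mathcal B_x\right]dx\le C\sqrt\eta$.
\end{enumerate}
\end{lemma}
{\bf Proof.} See the Appendix.

\begin{theorem}\label{critical}
Let $-1\le\alpha<1$, $r>0$, $c>0$, $k\ge1$ and $\theta\in\R^d$.
\begin{enumerate}
\item[{\bf (a)}] For $c\ne c_*$, and in particular for $c=1$, some member of $\mathcal M_k(X,c)$ dominates $q_{X,c}$ under $L_\alpha$ if and only if $d\ge k+1$.
\item[{\bf (b)}] Some member of $\mathcal M_k(X,c_*)$ dominates $q_{X,c_*}$ under $L_\alpha$ if and only if $d\ge2k+3$.
\end{enumerate}
\end{theorem}
{\bf Proof.} {\bf (I)} For $d\le k$ the class has one member. For $d\ge n$ and $\lambda=c/c_*\ne1$, use in (\ref{h}) the functions
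$$h_t(z)=h_0(z)\Big\{1+t\prod_{i\le n}\psi(z_i/\lambda)\Big\},\qquad h_0(z)=\frac{\phi(z/\lambda)}{\lambda^d\,\phi(z)},\qquad|t|\le\frac12.$$
The choice $t=0$ gives $q_{X,c}$. Any set of $k$ coordinates omits one of the first $n$, so all of these densities lie in $\mathcal M_k(X,c)$. The derivative of $\E\,u(h_t(Z))$ at $t=0$ is $\E[h_0^\beta(Z)\prod_{i\le n}\psi(Z_i/\lambda)]$. Now $h_0^\beta\phi$ is proportional to the $N_d(0,\lambda^2\sigma^2I_d)$ density with $\sigma^{-2}=\beta+b\lambda^2\ne1$, so this derivative is non-zero by (\ref{psi}). A small $t$ of the appropriate sign proves {\bf (a)}.

{\bf (II)} Let $c=c_*$ and $d>2n$. The function $\chi(z)=-2\sqrt2\,ze^{-z^2/2}$ is bounded and odd, and $\chi\gamma_1=\gamma_{1/2}'$. For smooth bounded $F$ on $\R$ with bounded derivative, integration by parts gives
\begin{equation}\label{parts}
\E[\chi(Z_1)F(w-\tau Z_1)]=\tau\,(\gamma_{\tau^2/2}*F')(w).
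\end{equation}
Take $F_S$ from Lemma \ref{field}, and let $\Gamma_S$ be its convolution with $\gamma_{\tau^2/2}$ in each coordinate belonging to $S$. Define
$$g(x,z)=\tau^{-n}\sum_{|S|=n}\Gamma_S(x)\prod_{i\in S}\chi(z_i).$$
Since $\langle x-y\rangle^{-n}\le C\jx^{-n}\langle y\rangle^n$, we have $|\Gamma_S(x)|\le C\jx^{-n}$. Hence $g^2(x,z)\le A\,\omega(x)$ for some constant $A\ge1$. Applying (\ref{parts}) in each coordinate of $S$, and using $\gamma_{\tau^2/2}*\gamma_{\tau^2/2}=\gamma_{\tau^2}$, we get for all $w\in\R^d$
$$\E\,g(w-\tau Z,Z)=\sum_{|S|=n}\E\,\partial_SF_S(w-\tau Z)=\E\,\omega(w-\tau Z).$$
Let $t=1/(2A)$ and $h=1+tg$. Then $|tg|\le1/2$, and $h(x,\cdot)\in\mathcal H_k$ for every $x$ because $\chi$ is odd. By (\ref{quad}),
$$\E\,u\big(h(\theta-\xi,Z)\big)\ge(t-At^2)\,\E\,\omega(\theta-\xi)>0.$$
By (\ref{identity}), the risk is strictly reduced at every $\theta$.

{\bf (III)} Let $c=c_*$ and $d\le2n$. Suppose that $h(x,\cdot)\in\mathcal H_k$ for all $x$ and that (\ref{identity}) is non-negative for all $\theta$. We show that $h=1$ a.e.

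Write $H=h(x,Z)$. A monomial of degree at most $k$ involves at most $k$ coordinates, so
\begin{equation}\label{poly}
\E[P(\xi)(H-1)]=0\quad\hbox{for every polynomial $P$ of degree at most $k$.}
\end{equation}
The univariate marginals of $\phi\,h(x,\cdot)$ are standard normal, so $\sup_x\E(\|\xi\|^jH)<\infty$ for every $j$. Markov's inequality then gives
\begin{equation}\label{tail}
\E[(1+\|\xi\|^n)(H+1)\,;\,\xi\notin\mathcal B_x]\le C\jx^{-d-1}.
\end{equation}
As $\pi_\eta$ is integrable and at most $1$, (\ref{tail}) and Lemma \ref{priors}(b) show that $\int\E[\pi_\eta(x+\xi)H]\,dx<\infty$. We may therefore integrate (\ref{identity}) against $\pi_\eta(\theta)$, substitute $\theta=x+\xi$, and use $u(H)=H-1-\Psi(H)$. Together with (\ref{poly}), this yields
\begin{equation}\label{blyth}
I_\eta:=\int\E[\pi_\eta(x+\xi)\Psi(H)]\,dx\le\int\E[\rho_\eta(x,\xi)(H-1)]\,dx<\infty.
\end{equation}

The function $\Psi$ is convex with $\Psi(1)=\Psi'(1)=0$ and $\Psi''(1)=b>0$. Hence $\Psi(t)\ge\delta\min\{(t-1)^2,|t-1|\}$ for some $\delta>0$, and consequently
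$$|a(t-1)|\le\tfrac12\Psi(t)+a^2/(2\delta)\quad\hbox{for }t\ge0,\ |a|\le\delta/2.$$
For small $\eta$, Lemma \ref{priors}(b) allows us to apply this on $\mathcal B_x$ with $a=\rho_\eta(x,\xi)/\pi_\eta(x+\xi)$. Outside $\mathcal B_x$ we use Lemma \ref{priors}(a) and (\ref{tail}). With Lemma \ref{priors}(c), (\ref{blyth}) becomes
$$I_\eta\le\tfrac12I_\eta+C\sqrt\eta+C\eta.$$
Thus $I_\eta\to0$ as $\eta\downarrow0$. Since $\pi_\eta\uparrow1$, we conclude that $\Psi(h)=0$ a.e., that is, $h=1$ a.e. \qed

\begin{remark}
Part {\bf (b)} with $k=1$ is a Stein paradox for copulas. Given five unrelated prediction problems, one may keep the five best equivariant predictive densities and still lower the joint risk at every $\theta$, by declaring the future observations dependent. With four problems this is impossible. The predicted coordinates can be kept pairwise independent from dimension $7$ on, and three-wise independent from dimension $9$ on. None of these thresholds depends on $r$ or $\alpha$.
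\end{remark}

\subsection{Case $\hat\theta(X)=X$: the cost of the wrong marginals}

We now ask how much of the gain from variance expansion is available within $\mathcal M_k(X,c)$. For $|\alpha|<1$, the risks of all the densities $q_{X,c}$ approach the bound $1/(\beta b)$ exponentially fast in $d$. We therefore use the R\'enyi scale
$$\Lambda_\alpha=-(\beta b)^{-1}\log(1-\beta bR_\alpha)\quad(|\alpha|<1),\qquad\Lambda_{-1}=R_{-1},$$
which orders procedures as $R_\alpha$ does and is additive over independent problems. Write $\|U\|_\nu=(\E\,U^\nu)^{1/\nu}$ for $\nu>0$, and $\|U\|_0=\exp\E\log U$. The calculation leading to (\ref{identity}) gives
\begin{equation}\label{renyi}
b\,\Lambda_\alpha(\theta,\hat q)=d\log c_*-\log\|h(\theta-\xi,Z)\|_\beta.
\end{equation}
The cost of imposing the marginals is the excess over the unconstrained minimax value,
$$\mathcal E(d,k)=\inf_{\hat q\in\mathcal M_k(X,c)}\ \sup_{\theta\in\R^d}\Lambda_\alpha(\theta,\hat q)-\frac db\log c_*.$$
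For $c\ne c_*$, the excess of $q_{X,c}$ itself is a positive multiple of $d$.

Let $\lambda=c/c_*$, $p=\gamma_1$ and $p_0=\gamma_{\lambda^2}$. In terms of (\ref{h}), $\hat q\in\mathcal M_k(X,c)$ means that $\phi\,h(x,\cdot)$ has $k$-dimensional marginals $p_0^{\otimes k}$. The next lemma places a multiple of an arbitrary product density underneath such a density. Its proof combines Riesz products with an imaginary parameter, a classical device in harmonic analysis, with a divided difference.

\begin{lemma}\label{complete}
Let $p_1$ be a density on $\R$ with $f=p_1/p_0\le A$, and let $V=\int f^2p_0$. Let $1\le k\le d$, $m=\lfloor k/2\rfloor$ and $0<t\le1/(2A)$. Then there is a density $Q$ on $\R^d$ with all $k$-dimensional marginals equal to $p_0^{\otimes k}$ and
$$Q\ge(4e)^{-k}A^{2m-k}\,t^{2m}\,e^{-2dVt^2}\;p_1^{\otimes d}.$$
\end{lemma}
{\bf Proof.} Note that $1\le V\le A$. Put $f_0=1+t^2(V-f^2)$, so that $3/4\le f_0\le5/4$. For complex $\zeta$, put $f_\zeta=f_0+\zeta(f-f_0)$. Then $\int f_\zeta\,p_0=1$ and $f_1=f$. If $\zeta$ is purely imaginary and $|\zeta|\le t$, then $|f_\zeta|^2\le f_0^2+t^2(f^2+f_0^2)$, whence
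\begin{equation}\label{modulus}
|f_\zeta|\le f_0+\frac{t^2(f^2+f_0^2)}{2f_0}\le f_0+t^2f^2+t^2=1+t^2(V+1)\le e^{2Vt^2}.
\end{equation}

Take as nodes the point $1$, the points $\zeta_j=\mathrm ijt/k$ for $|j|\le m$ and, if $k$ is odd, the point $\zeta_*=-1/(2A)$. There are $k+2$ nodes. With $a_\zeta=\prod_{\zeta'\ne\zeta}(\zeta-\zeta')^{-1}$, the divided difference $\sum_\zeta a_\zeta F(\zeta)$ vanishes for every polynomial $F$ of degree at most $k$. Pairing conjugate nodes shows that $a_1\ge2^{-k}$ and $a_{\zeta_*}>0$. Also $f_{\zeta_*}\ge\frac34-\frac12>0$. For the imaginary nodes,
$$\sum_{|j|\le m}|a_{\zeta_j}|\le\sum_{|j|\le m}\frac{(2A)^{k-2m}(k/t)^{2m}}{(m+j)!\,(m-j)!}=\frac{2^kA^{k-2m}k^{2m}}{t^{2m}(2m)!}\le\frac{(2e)^kA^{k-2m}}{t^{2m}}=:B.$$
Define
$$Q(z)=p_0^{\otimes d}(z)\Big\{1+B^{-1}e^{-2dVt^2}\,\mathrm{Re}\sum_\zeta a_\zeta\prod_{i=1}^df_\zeta(z_i)\Big\}.$$
Integrating out the coordinates outside a set $S$ of size $k$ turns the sum into $\sum_\zeta a_\zeta\prod_{i\in S}f_\zeta(z_i)$. This is zero, since the product has degree at most $k$ in $\zeta$. So $Q$ has the required marginals. By (\ref{modulus}), the imaginary nodes together contribute at least $-1$ inside the braces. The node $\zeta_*$ contributes a non-negative amount, and the node $1$ gives the stated lower bound. \qed

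\begin{lemma}\label{dual}
Let $P$ be a finite sum of $p_0^{\otimes d}$-integrable functions, each depending on at most $k$ coordinates, with $\inf P>0$ and $\E\log P(Z)<\infty$. Then
$$b\,\mathcal E(d,k)\ge-\log\int P\,p_0^{\otimes d}-\log\|1/P(Z)\|_{\beta/b}.$$
\end{lemma}
{\bf Proof.} Let $h$ represent a member of $\mathcal M_k(X,c)$. Draw $\theta\sim N_d(0,aI_d)$ independently of $(Z,Z')$, and put $\tilde X=\theta-\xi$. Let $\mathcal L$ be the ratio of the joint density of $(\tilde X,Z)$ to the product of the densities of $\tilde X$ and $Z$, evaluated at $(\tilde X,Z)$. The marginal constraint gives $\E[h(\tilde X,Z)P(Z)/\mathcal L]=\int P\,p_0^{\otimes d}$. By H\"older's inequality, or Jensen's when $\beta=0$,
$$\inf_{\theta'\in\R^d}\|h(\theta'-\xi,Z)\|_\beta\le\|h(\tilde X,Z)\|_\beta\le\Big(\int P\,p_0^{\otimes d}\Big)\,\|\mathcal L/P(Z)\|_{\beta/b}.$$
Write $\tilde X=\sqrt{a+v}\,Z''-\tau Z$, with $Z''$ standard normal and independent of $Z$. Then $\log\mathcal L$ is a quadratic polynomial in $(Z,Z'')$ whose coefficients tend to $0$ as $a\to\infty$. By dominated convergence, the last norm tends to $\|1/P(Z)\|_{\beta/b}$. The result follows from (\ref{renyi}). \qed

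\begin{theorem}\label{price}
Fix $-1\le\alpha<1$, $r>0$ and $c\ne c_*$. Let $s=c_*^2/c^2-1$ and $s_+=\max(s,0)$.
\begin{enumerate}
\item[{\bf (a)}] For fixed $k\ge1$, as $d\to\infty$,
$$\mathcal E(d,k)=b^{-1}\log K+O(1),\qquad K=M^{k-2m}\max(d,M^2)^m,$$
where $m=\lfloor k/2\rfloor$ and $M=(d/\sqrt{\log d}\,)^{s_+}$.
\item[{\bf (b)}] For any sequence $1\le k=k(d)\le d$, we have $\mathcal E(d,k)=o(d)$ if and only if $k=o(d)$.
\end{enumerate}
\end{theorem}
{\bf Proof.} Constants in this proof do not depend on $d$. We have $p(z)/p_0(z)=\lambda e^{sz^2/2}$. If $Q$ has $k$-dimensional marginals $p_0^{\otimes k}$, then taking $h=Q/\phi$ in (\ref{renyi}) and using $\|\cdot\|_\beta\ge\|\cdot\|_0$ gives
\begin{equation}\label{upper}
b\,\mathcal E(d,k)\le\E\log\{\phi(Z)/Q(Z)\}.
\end{equation}

{\bf (I)} {\it Upper bound in} {\bf (a)}. Let $d\ge\max(k,3)$, $D=d/\sqrt{\log d}$, and $y_j=\{2\log(De^j)\}^{1/2}$ for $j\ge1$. Then $y_j^2\ge\max(2,\log d)$. Let $p_1$ be $p$ conditioned on $[-y_j,y_j]$. In Lemma \ref{complete} we may take $A=2\lambda Me^{js_+}$, and
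$$V\le4\lambda\int_{-y_j}^{y_j}e^{sz^2/2}p(z)\,dz.$$
For $s<1$, this is bounded. For $s\ge1$, it gives
$$dV\le Cd\,y_j(De^j)^{s-1}\le Cy_j^2(De^j)^s\le C(De^j)^{2s}.$$
In both cases $dV\le Ce^{2js_+}\max(d,M^2)$. Choose $t=e^{-js_+}/\{4\lambda\max(\sqrt d,M)\}$, so that $t\le1/(2A)$ and $dVt^2\le C$. Lemma \ref{complete} provides a density $Q_j$ with the required marginals and
$$Q_j\ge C^{-1}K^{-1}e^{-jks_+}\phi\quad\hbox{on }[-y_j,y_j]^d.$$
Put $Q=\sum_{j\ge1}2^{-j}Q_j$, and let $J(z)$ be the least $j\ge1$ with $\max_i|z_i|\le y_j$. Then
\begin{equation}\label{pointwise}
\log\{\phi(z)/Q(z)\}\le\log K+CJ(z)\quad\hbox{for all }z.
\end{equation}
Since $\PP(J(Z)>j)\le d\,e^{-y_j^2/2}/y_j\le e^{-j}$, the upper bound follows from (\ref{upper}).

{\bf (II)} {\it Lower bound in} {\bf (a)}. Let $\nu=\beta/b$, and take $k$ disjoint blocks of $N=\lfloor d/k\rfloor$ coordinates. We define two statistics on a block, with sums running over that block.

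The first responds to extreme coordinates. If $s<0$, let $P_1=1$. If $s>0$, let $\bar F(z)=2\Phi(-|z|)$ and
$$P_1(z)=\sum_i\frac{p(z_i)}{p_0(z_i)}\,\{1+N\bar F(z_i)\}^{-2}.$$
Its integral against $p_0^{\otimes d}$ is $N\int_0^1(1+Nw)^{-2}dw\le1$. Let $Z_*$ be the largest $|Z_i|$ in the block and $U=N\bar F(Z_*)$, so that $\PP(U>w)\le e^{-w}$. We claim that $e^{Z_*^2/2}\ge C^{-1}D/(1+U)$. This is immediate if $Z_*^2>2\log d$, and otherwise follows from $\bar F(z)\ge C^{-1}e^{-z^2/2}/(1+|z|)$. Thus $P_1(Z)\ge C^{-1}M(1+U)^{-s-2}$. For either sign of $s$, we obtain $\|1/P_1(Z)\|_\nu\le C/M$.

The second statistic responds to the bulk of the coordinates:
$$P_2(z)=1+\frac1N\Big\{\sum_i\psi(z_i/\lambda)\Big\}^2.$$
Its integral against $p_0^{\otimes d}$ is at most $2$. By (\ref{psi}), $a=\E\,\psi(Z_1/\lambda)\ne0$. Hoeffding's inequality gives $P_2(Z)\ge Na^2/4$ outside an event of probability at most $2e^{-Na^2/8}$. As $P_2\ge1$, we obtain $\|1/P_2(Z)\|_\nu\le C/d$.

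If $M^2\ge d$, let $P$ be the product of $k$ copies of $P_1$ on distinct blocks. Otherwise, take $m$ copies of $P_2$ and $k-2m$ copies of $P_1$. Each term in the expansion of $P$ involves at most $k$ coordinates. By independence, $\int P\,p_0^{\otimes d}\le2^k$ and $\|1/P(Z)\|_\nu\le C/K$. Lemma \ref{dual} completes the proof of {\bf (a)}.

{\bf (III)} {\it Part} {\bf (b)}. For a small fixed $t$ with the sign of $a$,
$$\big\|\{1+t\psi(Z_1/\lambda)\}^{-1}\big\|_\nu=1-ta+O(t^2)<1.$$
Lemma \ref{dual} with $P=\prod_{i\le k}\{1+t\psi(z_i/\lambda)\}$ gives $\mathcal E(d,k)\ge k/C$, with $C$ free of $k$ and $d$. This proves necessity.

For sufficiency, fix $T>0$ and apply Lemma \ref{complete} with $p_1$ proportional to $\min(p,Tp_0)$ and a fixed $t\le1/(2A)$. By (\ref{upper}),
$$\frac{b\,\mathcal E(d,k)}{d}\le\E\Big(\log\frac{p(Z_1)}{Tp_0(Z_1)}\Big)_++2Vt^2+\frac kd\log\frac{4e}{t}.$$
Let $d\to\infty$, then $t\to0$, then $T\to\infty$. \qed

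\begin{remark}
For the plug-in marginals, $s=br$, and part {\bf (a)} gives
$$\lim_{d\to\infty}\frac{\mathcal E(d,k)}{\log d}=\begin{cases}kr&\hbox{if }(1-\alpha)r\ge1,\\[1mm]\dfrac{2m}{1-\alpha}+(k-2m)r&\hbox{if }(1-\alpha)r\le1.\end{cases}$$
For $k\ge2$ there is thus a change of regime at $(1-\alpha)r=1$. Above it the cost is set by the $k$ largest prediction errors, while below it the bulk of the errors also enters.
\end{remark}

\subsection{General $\hat\theta(X)$}

Now let $\theta\in\Theta\subset\R^d$ and $\mu=\theta-\hat\theta(X)$, and assume $\E_\theta\|\mu\|^2<\infty$ on $\Theta$. For $d\ge n$, define
\begin{align*}
g_0(z)&=\binom dn^{-1}\sum_{|S|=n}\prod_{i\in S}\psi(z_i),\\
G_b(\mu)&=\E\,g_0(Z+b\mu)=\binom dn^{-1}\sum_{|S|=n}\prod_{i\in S}\big(1-e^{-b^2\mu_i^2/4}\big).
\end{align*}
The densities $\phi\,(1+tg_0)$ are of the classical Sarmanov type. The function $G_b$ is positive exactly when more than $k$ coordinates of $\mu$ are non-zero. Part {\bf (a)} below is a fixed-marginal counterpart of the main theorem of L'Moudden and Marchand (2018).

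\begin{theorem}\label{general}
Let $-1\le\alpha<1$, $1\le k<d$, and $\epsilon=\inf_{\theta\in\Theta}\E_\theta[e^{-\|\mu\|^2/8}G_b(\mu)]$.
\begin{enumerate}
\item[{\bf (a)}] If $0<t\le\epsilon/2$, then $\phi(y-\hat\theta(X))\{1+tg_0(y-\hat\theta(X))\}$ belongs to $\mathcal M_k(\hat\theta,1)$ and dominates $q_{\hat\theta,1}$ under $L_{\alpha'}$ for all $\alpha'\in[-1,\alpha]$.
\item[{\bf (b)}] If $\epsilon=0$ and $\sup_\Theta\E_\theta\|\mu\|^4<\infty$, then no density $(\phi h)(y-\hat\theta(X))$ with $h\in\mathcal H_k$ dominates $q_{\hat\theta,1}$ under $L_\alpha$.
\item[{\bf (c)}] If $\Theta$ is compact, some member of $\mathcal M_k(\hat\theta,1)$ dominates $q_{\hat\theta,1}$ if and only if, for every $\theta\in\Theta$, $\hat\theta(X)$ differs from $\theta$ in more than $k$ coordinates with positive probability.
\end{enumerate}
\end{theorem}
{\bf Proof.} We have $\phi^\beta(z)\phi^b(z-\mu)=e^{-\beta b\|\mu\|^2/2}\phi(z-b\mu)$. Replacing $\phi(y-\hat\theta)$ by $(\phi h)(y-\hat\theta)$ therefore reduces the loss by
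$$\Delta_h(\mu)=b^{-1}e^{-\beta b\|\mu\|^2/2}\;\E\,u\big(h(Z+b\mu)\big),$$
where the expectation is over $Z$.

For {\bf (a)}, take $h=1+tg_0$ and note that $\epsilon\le1$ and $\beta b\le1/4$. By (\ref{quad}), $\E_\theta\Delta_h(\mu)\ge b^{-1}(t\epsilon-t^2)>0$. The same argument applies to $\alpha'\le\alpha$, because $G_b$ increases with $b$.

For the other parts, suppose that $h\in\mathcal H_k$ and that $\mu$ has at most $k$ non-zero coordinates. Then
$$\E\,h(Z+b\mu)=\E\big[h(Z)\,e^{b\mu^\top Z-b^2\|\mu\|^2/2}\big]=1,$$
and strict concavity of $u$ gives
\begin{equation}\label{sparse}
\Delta_h(\mu)<0\quad\hbox{unless }h=1\hbox{ a.e.}
\end{equation}

For {\bf (b)}, take a sequence $\theta_j$ approaching the infimum that defines $\epsilon$. By tightness we may assume that $\mu$ converges in law to some $\mu_\infty$. Then $G_b(\mu_\infty)=0$ a.s. The plug-in loss is continuous in $\mu$ and at most $\|\mu\|^2/2$, hence uniformly integrable. The loss of $\phi h$ is non-negative, and is lower semicontinuous in $\mu$ by (\ref{loss}) and Fatou's lemma. Therefore $\limsup_j\E_{\theta_j}\Delta_h(\mu)\le\E\,\Delta_h(\mu_\infty)$. By (\ref{sparse}), this is negative unless $h=1$ a.e.

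For {\bf (c)}, the expectation defining $\epsilon$ is continuous in $\theta$. Under the stated condition it is positive on $\Theta$, so $\epsilon>0$ and {\bf (a)} applies. If the condition fails at $\theta_0$, apply (\ref{sparse}) for each $x$. Any member of $\mathcal M_k(\hat\theta,1)$ that is not a.e. equal to $q_{\hat\theta,1}$ then has larger risk at $\theta_0$. \qed

\medskip
The construction in Theorem \ref{price} also extends to an arbitrary estimator.

\begin{corollary}\label{oracle}
Fix $k\ge1$ and $c>1$. For every $d\ge\max(k,3)$ and every $\hat\theta$, there is $\hat q\in\mathcal M_k(\hat\theta,1)$ such that, for all $\theta$,
$$R_{-1}(\theta,\hat q)\le R_{-1}(\theta,q_{\hat\theta,c})+C\Big(\log d+\E_\theta\max_i\mu_i^2\Big),$$
where $C$ depends only on $k$ and $c$.
\end{corollary}
{\bf Proof.} Take $Q$ as in (\ref{pointwise}) with $\lambda=1/c$ and $s=c^2-1$, and put $\hat q(y;x)=c^{-d}Q((y-\hat\theta(x))/c)$. Then use $\log K\le C\log d$, $J(z)\le1+\max_iz_i^2$, and $\E\max_i(Y_i-\theta_i)^2\le2\log d+2$. The last bound follows from $\PP(\max_iZ_i^2>w)\le de^{-w/2}$. \qed

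\subsection{Examples}

{\bf The positive-part James-Stein estimator.} Let $d\ge3$, $\Theta=\R^d$ and $\hat\theta(X)=(1-(d-2)r/\|X\|^2)_+X$. The expectation defining $\epsilon$ is positive and continuous in $\theta$. It has a positive limit as $\|\theta\|\to\infty$, since $\mu$ then converges in law to $N_d(0,rI_d)$. So Theorem \ref{general}(a) applies for every $k<d$. In particular, this plug-in density is dominated by one from which it cannot be distinguished once any single coordinate is deleted.

\medskip
\noindent{\bf An explicit copula.} For $k=1$, $\alpha=-1$, $c=1$ and $\hat\theta(X)=X$, there is a shorter construction with explicit constants. Let
$$Q_0(z)=\phi(z)\min_i\frac{p_0(z_i)}{p(z_i)}=c_*\,\phi(z)\exp\Big(-\frac r2\max_iz_i^2\Big).$$
Each univariate marginal of $Q_0$ falls short of $p_0$ by the same function $\delta\ge0$. Hence $Q=Q_0+(\int\delta)^{1-d}\delta^{\otimes d}$ is a density with marginals $p_0$. The predictive density $c_*^{-d}Q((y-X)/c_*)$ has the plug-in marginals, and by (\ref{renyi}) its risk is at most
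$$\frac{d-1}{2}\log(1+r)+r(\log d+1).$$
For $r=1$, the risks compare as follows.
\begin{center}
\begin{tabular}{cccc}
$d$&plug-in&same marginals, new copula&best expansion\\\hline
$100$&$50$&$\le39.92$&$34.66$\\
$1000$&$500$&$\le354.14$&$346.57$
\end{tabular}
\end{center}
For $d=1000$, the copula recovers at least $95\%$ of the gain from expansion.

\section{Concluding remarks}

Variance expansion is not needed to improve on a multivariate plug-in density. In high dimension, nearly all of its benefit can be had while keeping every low-dimensional marginal, and even the minimax density can be improved in this way from dimension $2k+3$ on. The restriction $\alpha<1$ is essential: under reverse Kullback-Leibler loss, a product density is optimal among those with its marginals, by subadditivity of entropy.

Theorem \ref{price} is also a caution about joint divergence losses. Its densities do well because they contain a polynomially small multiple of the right density, although each of their marginals is as overconfident as the plug-in. A nearly minimax joint risk therefore says little about marginal calibration. We have not identified the $O(1)$ term in Theorem \ref{price}(a), nor the largest gain possible in Theorem \ref{critical}(b).

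\section{Appendix}

\subsection*{Proof of Lemma \ref{field}}

Let $T_t^i$ denote convolution with $\gamma_t$ in coordinate $i$, and $\dot T_t^i$ its derivative in $t$. These operators commute. Put
\begin{align*}
B(t)&=\sum_{|S|\le k}\ \prod_{l\in S}(I-T_t^l)\prod_{l\notin S}T_t^l,\\
N_j(t)&=\sum_{|S|=j}\ \sum_{i\in S}(-\dot T_t^i)\prod_{l\in S\setminus\{i\}}(I-T_t^l)\prod_{l\notin S}T_t^l,\qquad N_0(t)=0.
\end{align*}
The terms of $B(t)$ with $|S|=j$ have derivative $N_j(t)-N_{j+1}(t)$, so $B'(t)=-N_n(t)$. As $t\to0$, $B(t)\omega\to\omega$. As $t\to\infty$, $B(t)\omega\to0$, since every term contains a factor $T_t^l$ and $\sup|T_t^l\omega|\le Ct^{-1/2}$. Hence
\begin{equation}\label{resolution}
\omega=\int_0^\infty N_n(t)\,\omega\,dt.
\end{equation}

For $z\in\R$, let $\kappa_t(z)=\mathrm{sgn}(z)\,\Phi(-|z|/\sqrt t)$. Its distributional derivative is the unit mass at $0$ minus $\gamma_t$. So $I-T_t^l$ is $\partial_l$ followed by convolution with $\kappa_t$ in coordinate $l$. By the heat equation, $-\dot T_t^i$ is $\partial_i$ followed by convolution with $-\gamma_t'/2$ in coordinate $i$. Thus $N_n(t)\omega=\sum_{|S|=n}E_{S,t}*\partial_S\omega$, where
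$$E_{S,t}(x)=-\frac12\sum_{i\in S}\gamma_t'(x_i)\prod_{l\in S\setminus\{i\}}\kappa_t(x_l)\prod_{l\notin S}\gamma_t(x_l).$$
From $|\gamma_t'(z)|\le Ct^{-1}e^{-z^2/(4t)}$ and $|\kappa_t(z)|\le e^{-z^2/(2t)}$, we obtain
$$\int_0^\infty|E_{S,t}(x)|\,dt\le C\int_0^\infty t^{-1-(d-n)/2}e^{-\|x\|^2/(4t)}\,dt=C\|x\|^{n-d}.$$

Next,
$$\int\|x-y\|^{n-d}\omega(y)\,dy\le C\jx^{-n}.$$
Indeed, the integral is bounded for $\|x\|\le1$. For $\|x\|>1$, the region $\|x-y\|\le\|x\|/2$ contributes at most $C\|x\|^n\|x\|^{-2n}$. The rest of the ball $\|y\|\le2\|x\|$ contributes at most $C\|x\|^{n-d}\|x\|^{d-2n}$, because $d>2n$. The exterior of that ball contributes at most $C\int_{\|y\|>2\|x\|}\|y\|^{-n-d}dy=C\|x\|^{-n}$.

Define $F_S=\int_0^\infty E_{S,t}*\omega\,dt$. Then $|F_S(x)|\le C\jx^{-n}$. Every derivative of $\omega$ is bounded by a multiple of $\omega$, so we may differentiate under the integrals, and the derivatives of $F_S$ are bounded. Finally, (\ref{resolution}) gives $\sum_S\partial_SF_S=\omega$. \qed

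\subsection*{Proof of Lemma \ref{priors}}

Let $\ell(x)=\log(e+\|x\|^2)\ge1$ and $w=\eta\ell+(\eta\ell)^n\le2\eta\ell^n$. The derivatives of $\ell^2$ of order $1\le j\le n$ are bounded by $C\ell\jx^{-j}$. By the chain rule, those of $\pi_\eta$ of order $n$ are bounded by $C\pi_\eta w\jx^{-n}$. This is at most $C\eta$, and {\bf (a)} follows from Taylor's theorem.

Let $\xi\in\mathcal B_x$. Along the segment from $x$ to $x+\xi$, $\langle\cdot\rangle$ stays within a factor $2$ of $\jx$, so $\ell$ and $w$ change by at most a constant factor. So does $\pi_\eta$, since $\|\nabla\log\pi_\eta\|\le C\ell(x)/\jx\le C\jx^{-1/2}$ on the segment. Therefore
$$|\rho_\eta(x,\xi)|\le C\pi_\eta(x)\,w(x)\,\jx^{-n}\|\xi\|^n\le C\eta\,\pi_\eta(x+\xi)\,\ell^n(x)\,\jx^{-n/2},$$
which gives {\bf (b)}.

By the first of these inequalities, the integral in {\bf (c)} is at most $C\int\pi_\eta w^2\jx^{-2n}dx$. The unit ball contributes $O(\eta^2)$. Outside it, use polar coordinates, $d\le2n$, and $\ell$ as the radial variable, to get the bound
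$$C\int_0^\infty e^{-\eta\ell^2}\{(\eta\ell)^2+(\eta\ell)^{2n}\}\,d\ell\le C(\eta^{1/2}+\eta^{n-1/2})\le C\sqrt\eta.$$
This proves {\bf (c)}. \qed

\section*{References}
{\small
\begin{description}
\item Aitchison, J. (1975). Goodness of prediction fit. {\it Biometrika}, 62, 547--554.
\item Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
\item Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. {\it Ann. Math. Statist.}, 22, 22--42.
\item Brown, L.D., George, E.I. and Xu, X. (2008). Admissible predictive density estimation. {\it Ann. Statist.}, 36, 1156--1170.
\item Fourdrinier, D., Marchand, \'E., Righi, A. and Strawderman, W.E. (2011). On improved predictive density estimation with parametric constraints. {\it Electron. J. Stat.}, 5, 172--191.
\item George, E.I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback-Leibler loss. {\it Ann. Statist.}, 34, 78--91.
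\item Ghosh, M., Mergel, V. and Datta, G.S. (2008). Estimation, prediction and the Stein phenomenon under divergence loss. {\it J. Multivariate Anal.}, 99, 1941--1961.
\item Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In {\it Statistical Decision Theory and Related Topics IV}, Vol.~1, 361--379. Springer.
\item Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. {\it Biometrika}, 88, 859--864.
\item L'Moudden, A. and Marchand, \'E. (2018). On predictive density estimation under $\alpha$-divergence loss. arXiv:1806.02600.
\item Maruyama, Y. and Ohnishi, T. (2016). Harmonic Bayesian prediction under $\alpha$-divergence. arXiv:1605.05899.
\item Peled, R., Yadin, A. and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. {\it Random Structures Algorithms}, 38, 502--525.
\end{description}
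}

\end{document}
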